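# The complexity of certifying the proximal gradient method under fixed-point arithmetic for box-constrained QP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before an optimization solver is deployed on fixed-point hardware, one must choose a word length and prove that it delivers the required accuracy. For the proximal gradient method on box-constrained QP problems, the available guarantee is of order $\kappa\Omega$, where $\kappa$ is the condition number and $\Omega$ is the rounding error of one iteration. Formal verification can make $\Omega$ tight. This article asks whether the guarantee itself can be made tight, and shows that $\kappa\Omega$ is a computational threshold. For every $\eta\in(0,1)$, it is PSPACE-hard to decide whether the final error is at most $\kappa^\eta$ units in the last place or at least $(1-\eta)\kappa\Omega$. This holds for a single QP problem of fixed dimension, even if each step is computed exactly and rounded once to nearest. The minimal fractional precision is PSPACE-hard to approximate within any fixed number of bits. Both tasks remain NP-hard with logarithmic word length and polynomially many iterations. We also classify the complexity of computing the worst long-run error over all initial points, and identify cases in which it can be found exactly in polynomial time.

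## 1. Introduction

Model predictive control (MPC) on embedded hardware requires solving a quadratic programming (QP) problem at every sample time, often in fixed-point arithmetic. Each additional bit costs area, power and time. In a safety-critical system, the designer must also prove that the chosen word length is sufficient for every problem the solver may encounter.

The usual analysis bounds the rounding error of one iteration and propagates it through a convergence inequality; see Jerez et al. (2014) for the fast gradient method and Patrinos et al. (2015) for dual gradient projection. Such an analysis allows the errors to be adversarial. Actual rounding errors are determined by the iterates, and they may cancel.

Formal verification can account for the actual errors. Simić et al. (2022) encode a fixed-point program bit by bit as a SAT formula, but can only unroll a few iterations of a solver. Krupa et al. (2023) apply this technique to a single iteration of the proximal gradient method (PGM) for box-constrained QP problems. They obtain an arbitrarily tight value of the one-step error $\Omega$, and prove linear convergence down to any distance from the solution larger than $2\kappa\Omega$. This leaves open whether a better procedure could certify the true final error, and with it the true minimal precision.

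Two hardness results are close to this question. Ranjan and Stellato (2024) show that verifying finitely many iterations of a first-order method over a parametric QP family is NP-hard in exact arithmetic. Baier et al. (2020) show that reachability is PSPACE-complete for hyperbolic linear systems with rounding. Their reduction uses nonsymmetric matrices of growing dimension. The PGM is much more rigid: its iteration matrix is symmetric and positive semidefinite, and without rounding it contracts to a point computable in polynomial time. Neither result measures how much of a round-off bound can be removed.

In this article we answer the question. The main results are:

*(i)* With one rounding to nearest per component and iteration, it is PSPACE-hard to certify any fixed fraction less than $\kappa\Omega$, even when the true error is smaller by a factor of order $\kappa^{1-\eta}$. This holds in fixed dimension. For truncation it holds up to one bit (Theorem 1).

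*(ii)* The minimal fractional precision is PSPACE-hard to approximate within any additive constant (Corollary 1).

*(iii)* Over all initial points, the difficulty depends on the accumulator. If products are accumulated exactly, the worst long-run error is determined by a single iteration, and is computable in polynomial time in fixed dimension (Theorem 2). If products are truncated, distinguishing error zero from error $(1-\eta)\kappa\Omega$ is PSPACE-hard even for $\kappa\le1+\eta$ and a fixed word length (Theorem 3).

The proofs draw on several known ideas. Decreasing weights and a clock were used by Orponen (1996) to compute with symmetric threshold networks of growing size. The energy argument in Theorem 2 follows Goles-Chacc et al. (1985). Arranging the stages of a computation in a ring appears in Baier et al. (2020), and the use of dither to remove a dead band is classical.

**Notation:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Vector inequalities, $\min$, $\max$ and rounding act componentwise. We write $\mathbf 1\{A\}$ for the truth value of $A$, $\operatorname{clip}$ for the projection of a variable onto its range, and $z^+$ for the value of $z$ after one iteration.

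## 2. Proximal gradient method in fixed-point arithmetic

We consider the problems

$$
\min_{x\in\mathbb R^n}\ f(x)\doteq\tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad \ell\le x\le u,\tag{$\mathcal P$}
$$

where $Q$ is symmetric with extreme eigenvalues $0<\sigma\le L$. The solution is $x^*$.

An *instance* consists of $Q$, a step size $0<\rho\le\min\{1,L^{-1}\}$, and lower and upper limits for each of $c,\ell,u$, all with $q'$ fractional bits. It describes the family $\mathbb P$ of problems whose vectors $c$ and $\ell\le u$ have $q'$ fractional bits and respect these limits. This is the setting of Krupa et al. (2023) with a known Hessian, as in linear time-invariant MPC. We set $\kappa\doteq(\rho\sigma)^{-1}$.

The solver uses $q\ge q'$ fractional bits and enough integer bits to avoid overflow. Numbers are written out in binary, so $q$ counts towards the input length. Rounding is given by

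$$[t]\doteq2^{-q}\lfloor 2^qt+\theta\rfloor,$$

where $\theta=0$ is truncation and $\theta=\frac12$ is rounding to nearest. The vector $\rho\nabla f(x)$ is evaluated with a *wide* or a *narrow* accumulator:

$$
\text{wide:}\ \ \hat g(x)=[\rho(Qx+c)],\qquad
\text{narrow:}\ \ \hat g_i(x)=\Big[\rho\Big(\sum_j[Q_{ij}x_j]+c_i\Big)\Big].
$$

The two coincide if $Q$ has integer entries.

**Algorithm 1** (fixed-point PGM; Krupa et al., 2023). Given a representable feasible point $\hat x^0$, a tolerance $0<\hat\epsilon\le1$ and a limit $k_{\max}$, repeat for $k=0,1,\dots$

$$\hat x^{k+1}=\min\{u,\max\{\ell,\hat x^k-\hat g(\hat x^k)\}\}.\tag{1}$$

Return $\hat x^{k+1}$ as soon as $k\ge k_{\max}$ or the fixed-point value of $\|\hat x^{k+1}-\hat x^k\|^2$ is below $\hat\epsilon$.

**Definition 1.** We denote by $\Omega$ the maximum of $\|\hat g(x)-\rho\nabla f(x)\|$ over all problems in $\mathbb P$ and all representable feasible $x$.

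The following standard estimate is our benchmark.

**Lemma 1.** *The iterates (1) satisfy $\|\hat x^k-x^*\|\le(1-\kappa^{-1})^k\|\hat x^0-x^*\|+\kappa\Omega$.*

*Proof.* The exact step fixes $x^*$, the projection is non-expansive, and $\|I-\rho Q\|=1-\kappa^{-1}$. Hence $\|\hat x^{k+1}-x^*\|\le(1-\kappa^{-1})\|\hat x^k-x^*\|+\Omega$. Summing the geometric series gives the claim. ∎

Let

$$B_q\doteq\kappa\sqrt n\,2^{-q-1}.$$

With a wide accumulator, $\kappa\Omega\le B_q$ for rounding to nearest and $\kappa\Omega\le2B_q$ for truncation.

## 3. Limits of certification from a given initial point

In this section an instance also specifies a point $\hat x^0$ with $q'$ fractional bits, feasible for all problems in $\mathbb P$. We compare two extreme behaviors.

**Definition 2.** Fix $\eta\in(0,1)$ and an integer $\beta\ge0$.

*(i)* An instance is *accurate* if, for $q=q'$, the output $\hat x$ of Algorithm 1 satisfies
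$$\|\hat x-x^*\|\le\kappa^\eta2^{-q'}$$
for every problem in $\mathbb P$, every $\hat\epsilon$ and every $k_{\max}\ge5\kappa\ln\kappa$.

*(ii)* An instance is *stalled* if, for some problem in $\mathbb P$ and every $q\in\{q',\dots,q'+\beta\}$,
$$\|\hat x^k-x^*\|\ge(1-\eta)B_q\quad\text{for all }k\ge0.$$

We now state the main result.

**Theorem 1.** *Fix $\eta$, $\beta$, either rounding rule and either accumulator. Distinguishing accurate from stalled instances is*

*(i) PSPACE-hard, even if $\mathbb P$ consists of a single problem and $n$ is a constant depending only on $\eta$ and $\beta$;*

*(ii) NP-hard, even if $\kappa$ is polynomial in $n$ and the word length is $O(\log n)$.*

*In both cases $Q$ can be taken to have integer entries, and $\kappa$ to exceed any prescribed constant.*

*Proof.* See Appendix A. ∎

The construction places most gradient components at a rounding threshold, where very weak couplings decide whether a variable moves. These variables execute a program. Symmetry of $Q$ is overcome by making each stage much weaker than the stage that drives it. The loop is closed by a clock, which brings the first stage exactly to its threshold every third iteration, so that the weakest stage can tip it.

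A further block of variables shares one slow mode. Its components are offset by fractions of a unit in the last place, so their rounding errors cancel. If the program accepts, it removes the offsets. The errors then align and the block stalls.

**Corollary 1** (Limits of certification).

*(i) Deciding whether Algorithm 1 meets a given bound on $\|\hat x-x^*\|^2$ for all problems in $\mathbb P$ is PSPACE-complete, already in a fixed dimension. It is coNP-complete if $k_{\max}$ is given in unary and $n$ is unrestricted.*

*(ii) Approximating the smallest $q\ge q'$ that meets such a bound, within any fixed additive error, is PSPACE-hard in a fixed dimension. It is NP-hard under the restrictions of Theorem 1(ii).*

*(iii) Consider a sound certification scheme whose certificates have polynomial length and are checked in polynomial time with access to a SAT oracle. Unless $\mathrm{PSPACE}=\mathrm{NP}^{\mathrm{NP}}$, there are infinitely many accurate instances of one fixed dimension for which it cannot prove, at $q=q'$, any error bound below $(1-\eta)B_{q'}$.*

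*Proof.* The solution of a convex QP problem with rational data is computable in polynomial time (Kozlov et al., 1980). Enumerating $\mathbb P$ and simulating Algorithm 1 therefore takes polynomial space. If $k_{\max}$ is unary, a violating problem can be checked in polynomial time.

For hardness in (i) and (ii), let $b$ be the allowed additive error. Apply Theorem 1 with $\eta=\frac12$ and $\beta=2b$, taking $k_{\max}=5\kappa^2$ and the bound $\kappa4^{-q'}$. An accurate instance meets this bound at $q'$. For large $\kappa$, a stalled instance misses it at every $q\le q'+2b$.

If (iii) failed, guessing and checking a certificate would separate the two kinds of instance in $\mathrm{NP}^{\mathrm{NP}}$, up to finitely many exceptions. ∎

**Remark 1.** Accuracy is not monotone in $q$. For $\beta\ge1$, the proof shows that the accurate instances constructed also have error at least $(1-\eta)B_{q'+1}$ when $q=q'+1$. One additional bit can thus increase the error by a factor of order $\kappa^{1-\eta}$.

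## 4. Exact error-bounds over all initial points

A warm-started solver may begin anywhere in the box. We now consider the best accuracy that can be guaranteed in this case by running (1) for sufficiently long.

**Definition 3.** The *long-run error* $E$ is the maximum of $\limsup_{k\to\infty}\|\hat x^k-x^*\|$ over all problems in $\mathbb P$ and all representable feasible $\hat x^0$. *Exact certification* is the problem of deciding whether $E^2$ is at most a given rational number.

By Lemma 1, $E\le\kappa\Omega$. The state space is finite, so $E$ is attained on a cycle of (1). Enumeration and simulation show that exact certification is in PSPACE.

**Lemma 2.** *Fix $n$ and $r_0$. For instances in which every cycle has length at most $r_0$, the number $E^2$ can be computed in polynomial time.*

*Proof.* Fix a length $r\le r_0$. Take as integer unknowns the scaled entries of $c,\ell,u$, of $\hat x^0,\dots,\hat x^{r-1}$, and of the result of every rounding. Their number is constant.

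A relation $y=\lfloor t+\theta\rfloor$ is equivalent to $y\le t+\theta<y+1$. After clearing denominators, this gives two non-strict linear inequalities in integers. Enumerate the $3^{nr}$ possible outcomes of the projections and the $3^n$ possible active sets of $x^*$. In each case, (1) and $\hat x^r=\hat x^0$ are linear constraints. Moreover, $x^*$ is a rational linear function of $(c,\ell,u)$, and its optimality conditions are linear inequalities.

It remains to maximize the convex function $\|\hat x^0-x^*\|^2$ over the integer points of a rational polytope. The maximum is attained at a vertex of their convex hull. In fixed dimension, these vertices can be listed in time polynomial in the encoding length of the polytope (Hartmann, 1989; see also Cook et al., 1992). ∎

### 4.1. Wide accumulator

**Theorem 2.** *With a wide accumulator and either rounding rule, every trajectory of (1) reaches a fixed point. Thus $E$ is the largest distance from a fixed point to the corresponding $x^*$. Furthermore:*

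*(i) for fixed $n$, $E^2$ is computable in polynomial time;*

*(ii) in general, exact certification is coNP-complete, even for $\kappa\le16$ and a fixed word length.*

*Proof.* Measure $x$ and $c$ in units of $2^{-q}$, and put $G(x)=\rho(Qx+c)$. The entries of $G(x)+\theta$ are multiples of $2^{-2q-1}$. Hence $\lfloor G_i(x)+\theta\rfloor$ is the unique integer nearest to

$$\tilde G_i(x)\doteq G_i(x)+\theta-\tfrac12+2^{-2q-2}.$$

The step $s=x^+-x$ is therefore the unique minimizer of $\langle\tilde G(x),s\rangle+\frac12\|s\|^2$ among feasible integer steps. Let $V$ be a quadratic function with gradient $\tilde G$. Its Hessian is $\rho Q\preceq I$, so $s\ne0$ implies

$$V(x^+)-V(x)\le\langle\tilde G(x),s\rangle+\tfrac12\|s\|^2<0.$$

All cycles thus have length one, and (i) follows from Lemma 2. A problem together with a distant fixed point witnesses a violated bound, which gives membership in coNP.

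For hardness, let $A$ be the adjacency matrix of a graph of maximum degree three. Take $q=q'=5$, $\rho=\frac1{32}$ and $Q=8I+2A$. The spectrum of $Q$ lies in $[2,14]$, so $\kappa\le16$. In the units above, take the box $[0,1]^n$ and $c_i=23-32\theta>0$. Then $x^*=0$ and

$$G_i(x)+\theta=\tfrac1{32}\big(23+8x_i+2(Ax)_i\big).$$

A component equal to $0$ never moves. A component equal to $1$ moves exactly when a neighbor also equals $1$. The fixed points are therefore the independent sets, and $4^qE^2$ is the independence number. Deciding whether it exceeds a given value is NP-complete for these graphs (Garey et al., 1976). ∎

With a wide accumulator, a verification query about one iteration therefore determines $E$ exactly, provided that it asks about fixed points rather than about $\Omega$.

### 4.2. Narrow accumulator

Rounding the products separately destroys the energy argument.

**Example 1.** Take truncation, $\rho=1$, $q=q'\ge3$, the box $[-1,1]^2$, and

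$$Q=\begin{pmatrix}3/4&1/8\\1/8&3/4\end{pmatrix},\qquad c=2^{-q}\begin{pmatrix}1\\1\end{pmatrix}.$$

From the origin, both implementations move to $-c$. The wide one stops there. The narrow one computes $\lfloor-\frac34\rfloor+\lfloor-\frac18\rfloor+1=-1$ units in each component, returns to the origin, and oscillates forever.

**Theorem 3.** *Consider a narrow accumulator with truncation, and fix $\eta\in(0,1)$. For a single QP problem, it is PSPACE-hard to distinguish $E=0$ from $E\ge(1-\eta)\kappa\Omega>0$ under either of the following restrictions:*

*(i) $\kappa\le1+\eta$, and the word length is a constant depending only on $\eta$;*

*(ii) $n$ is a constant depending only on $\eta$.*

*If both $n$ and $\kappa$ are bounded, then $E^2$ is computable in polynomial time, for arbitrary $\mathbb P$ and either rounding rule.*

*Proof.* Claims (i) and (ii) are proved in Appendix A. For the last claim, note that $\Omega\le\sqrt n(n+1)2^{-q}$. By Lemma 1, every cycle lies within $\kappa\Omega$ of $x^*$. Its length is therefore at most $(2\kappa\sqrt n(n+1)+1)^n$, and Lemma 2 applies. ∎

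Table 1 collects these results.

| Bounded quantities | Wide accumulator | Narrow accumulator, truncation |
|---|---|---|
| $\kappa$ and word length | coNP-complete | PSPACE-complete |
| $n$ | polynomial time | PSPACE-complete |
| $n$ and $\kappa$ | polynomial time | polynomial time |

*Table 1: Complexity of exact certification over all initial points. The hardness entries hold for sufficiently large constant bounds.*

## 5. Conclusions

We have shown that the bound $\kappa\Omega$ marks the limit of general-purpose certification for the fixed-point PGM. It can overestimate the true error enormously, yet improving it by a fixed fraction on all such instances is intractable, even for a correctly rounded implementation. Up to a constant factor, this justifies the single-iteration approach of Krupa et al. (2023). When all initial points are allowed, exact accumulation removes limit cycles and makes a single-iteration analysis exact.

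These are worst-case statements, and better certificates may exist for particular controllers. The instances of Theorem 1(i) have exponentially large $\kappa$; Theorem 1(ii) is the statement for polynomial iteration budgets. The algorithm of Lemma 2 is polynomial in the word length, but we make no claim about its practical running time.

## Appendix A. Proofs and auxiliary lemmas

### A.1. Programs

A halting Turing machine that uses space $s$ can be simulated in $2^{O(s)}$ steps by a machine with a fixed number of counters, using increments, decrements and zero tests (Minsky, 1967; Fischer et al., 1968). Applying this to a PSPACE-complete language gives a fixed counter machine $\mathcal M$ with the following property. From an input word one computes, in polynomial time, positive integers $N$ and $S_0$ in binary. Started with $N$ in its first counter and zero in the others, $\mathcal M$ halts within $S_0$ steps and accepts exactly when the word is in the language.

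A *register program* acts on nonnegative integer registers $r_j$, each with an initial value and a cap. An instruction $s$ does three things:

1. It evaluates a test $r_{i(s)}>r_{i'(s)}$.
2. It increments at most one register. An increment at the cap is ignored.
3. It passes to one of two successors, according to the test.

The instructions $\mathrm{acc}$ and $\mathrm{rej}$ increment nothing and are their own successors.

For Theorem 1(i), represent each counter of $\mathcal M$ as the difference of two registers with cap $N+S_0$. This gives a fixed register program.

For Theorem 1(ii), take a 3-SAT formula. Use one register that stays zero and, for each variable, a register with initial value zero and a cap in $\{0,1\}$. The program increments each of the latter once, and then checks the clauses literal by literal. Its size and running time are linear in the length of the formula. It accepts for some choice of caps exactly when the formula is satisfiable. These caps will be the only parameters of $\mathbb P$.

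### A.2. The instance for Theorem 1

Given a register program, we use the following variables.

| Variables | Range | Initial value |
|---|---|---|
| clock $\tau_1,\tau_2$ | $[0,4W]$, $[0,2W]$ | $0$ |
| registers $r_j$ | $[0,\text{cap}]$ | as in the program |
| winder $w_1,w_2$ | $[0,W]$ | $0$ |
| bits $a_s,b_s,t_s,y_s,\bar y_s$ for each instruction $s$ | $[0,1]$ | $a_s=1$ for the first instruction, all others $0$ |
| block $v_1,\dots,v_K$ | $[0,\kappa]$ | $\kappa$ |
| timer $\zeta$ | $[0,\kappa^4]$ | $\kappa^4$ |

The variables in the first three rows are called *ratchets*. Let $n_1$ be the number of variables outside the block, so that $n=n_1+K$. Let $K$ be the least power of two with

$$K\ge(n_1+10\cdot2^\beta)/\eta.\tag{2}$$

Let $S$ be the least power of two that bounds $n$, the caps, the running time of the program, and a sufficiently large constant. Set

$$\lambda=S^{-4},\qquad W=\lambda^{-6},$$

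and let $\kappa=2^{q'}$ be a power of two with $\kappa\ge\lambda^{-15/\eta}$ and $q'=O(\eta^{-1}\log S)$. The constants in $O(\cdot)$ are absolute throughout A.2 and A.3.

Write

$$d=\tau_1-2\tau_2,\qquad e=w_1-w_2,\qquad \alpha=1-w_1/W.$$

Let $\mu$ be the mean of the $v_i$, and let $\Pi v=(v_i-\mu)_i$. Define the offsets

$$o_i=o_{i+K/2}=\frac{2i-1}K-\frac12,\qquad 1\le i\le K/2,$$

which have sum zero.

The bits $y_s$ and $\bar y_s$ stand for the true and false branches of instruction $s$. Let $I_s$ be the sum of the branch bits that lead to $s$. Let $J_j$ be the sum of $b_s$ over the instructions that increment $r_j$. With $\Gamma(z,\iota)\doteq z\iota+z^2/8$, define

$$
\begin{aligned}
\Psi={}&\tfrac\lambda2\big(d-\tfrac32\big)^2
+\lambda^4\sum_j\Big(\tfrac\lambda2r_j^2-r_j\big(J_j-\tfrac12\big)\Big)
+\lambda^4\Big(\tfrac12e^2-e\,b_{\rm acc}+\tfrac12(w_1+w_2)\Big)\\
&-\sum_s\Big(\lambda^2\Gamma\big(a_s,\,d-2+\lambda^5(I_s-\tfrac12)\big)
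+\lambda^3\Gamma\big(b_s,\,a_s-\tfrac12\big)
+\lambda^5\Gamma\big(t_s,\,r_{i(s)}-r_{i'(s)}-\tfrac12\big)\\
&\qquad\quad+\lambda^6\Gamma\big(y_s,\,b_s+t_s-\tfrac32\big)
+\lambda^6\Gamma\big(\bar y_s,\,b_s-t_s-\tfrac12\big)\Big),
\end{aligned}
$$

$$
F_0=\Psi+\frac12\sum_{\text{bits}}z^2-(1-\theta)\sum_{\text{bits, ratchets}}z
+\frac{1-\lambda}2\|\Pi v-\alpha o\|^2+\frac2K\sum_iv_i+\kappa\zeta .
$$

Let $F=F_0+\|\mathbf z\|^2/(2\kappa)$, where $\mathbf z$ is the vector of all variables.

To obtain $(\mathcal P)$, take the coordinate $x=2^{-q'}z$ for $z\in\{\zeta,v_1,\dots,v_{K/2}\}$, and $x=-2^{-q'}z$ for every other variable. Set $f=\kappa4^{-q'}F$, up to a constant, and $\rho=1/\kappa$. With $\gamma\doteq2^{q'-q}$, iteration (1) becomes

$$
z^+=\operatorname{clip}\big(z-\gamma\lfloor\theta+\partial_zF/\gamma\rfloor\big)
\quad\text{or}\quad
z^+=\operatorname{clip}\big(z+\gamma\lfloor\theta-\partial_zF/\gamma\rfloor\big)\tag{3}
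$$

for the first and second group of variables, respectively. The next lemma shows that the instance is valid and that (3) holds for both accumulators.

**Lemma 3.** *The matrix $Q$ has integer entries, the data have $q'$ fractional bits, $\sigma=1$ and $L\le\kappa$.*

*Proof.* All coefficients of $\nabla F_0$ are multiples of $\lambda/(K^2W^2)$, hence of $\lambda^{14}$, hence of $1/\kappa$. This gives the first two claims. Up to signs of coordinates, $Q=I+\kappa\nabla^2F_0$, and $F_0$ is linear in $\zeta$. It suffices to prove $0\preceq\nabla^2F_0\preceq(1-\kappa^{-1})I$.

The quadratic form of $\nabla^2F_0$ is $D+X$. Here

$$D=\sum_{\text{bits}}\big(1-\tfrac14\lambda^{m(z)}\big)z^2+\lambda d^2+\lambda^4e^2+\lambda^5\sum_jr_j^2+(1-\lambda)\|\Pi v+w_1o/W\|^2,$$

with $m(z)=2,3,5,6$ for the bits of type $a,b,t,y$, respectively, where type $y$ includes $\bar y$. The form $X$ is a sum of $O(S)$ terms, each equal to $\pm2$ times a product of one of the types

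$$\lambda^2ad,\quad\lambda^3ab,\quad\lambda^4eb,\quad\lambda^4rb,\quad\lambda^5tr,\quad\lambda^6yb,\quad\lambda^6yt,\quad\lambda^7ay.$$

We use the inequality

$$2\lambda^k|zz'|\le\sqrt\lambda\,(\lambda^iz^2+\lambda^jz'^2)\qquad\text{if }2k\ge i+j+1.\tag{4}$$

For the lower bound, give exponent $0$ to the bits and exponents $1,4,5$ to $d,e,r$. All eight types satisfy the condition in (4). Hence $|X|\le O(S\sqrt\lambda)D\le D$.

For the upper bound, let $D'=\sum_{\text{bits}}\lambda^{m(z)}z^2+\sum_{\text{ratchets}}z^2$. Young's inequality gives

$$(1-\lambda)\|\Pi v+w_1o/W\|^2\le(1-\lambda^2)\|v\|^2+\lambda w_1^2,$$

so $(1-\kappa^{-1})\|\mathbf z\|^2-D\ge D'/8$. Now give exponent $m(z)$ to the bits and exponent $0$ to $d,e,r$. Again all eight types satisfy the condition in (4). Hence $|X|\le O(S\sqrt\lambda)D'\le D'/8$. ∎

The instance is computable in polynomial time and has word length $O(\log\kappa)$. In case (i) of Theorem 1, $n$ is constant and $\mathbb P$ is a single problem. In case (ii), $S=O(n)$, so $\kappa$ is polynomial in $n$.

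### A.3. Proof of Theorem 1

We first describe the block, whatever the other variables do.

**Lemma 4.** *Let $\delta_i=\frac12-\theta$ for $i\le K/2$ and $\delta_i=\theta-\frac12$ otherwise. At every iteration, $\max_iv_i-\min_iv_i\le4$, and $v_i^+$ is obtained by clipping a point of $\gamma\mathbb Z$ nearest to*

$$(1-\kappa^{-1})\mu-\frac2K+\alpha o_i+\delta_i\gamma+\xi_i,\qquad\text{where }|\xi_i|<\frac1K.\tag{5}$$

*At the optimal solution, $0\le v_i^*\le1$ and $\zeta^*=0$.*

*Proof.* We have

$$\partial_{v_i}F=(1-\lambda)(v_i-\mu-\alpha o_i)+2/K+v_i/\kappa.$$

Since $\lfloor t\rfloor$ is an integer nearest to $t-\frac12$, equation (3) gives (5) with $\xi_i=(\lambda-\kappa^{-1})(v_i-\mu)-\lambda\alpha o_i$. If the spread of $v$ is at most $4$, then $|\xi_i|\le5\lambda<1/K$, and the next spread is at most $1+10\lambda+2\gamma\le4$. The initial spread is zero, so the first claim follows by induction.

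The derivatives $\partial_{v_i}F$ have positive sum. At the optimum, some $j$ therefore has $\partial_{v_j}F>0$, which forces $v_j^*=0$. If $v_i^*>0$, then $\partial_{v_i}F\le0$, and so

$$0>\partial_{v_i}F-\partial_{v_j}F\ge(1-\lambda)(v_i^*-1).$$

Finally, $\partial_\zeta F>0$ gives $\zeta^*=0$. ∎

**Lemma 5.**

*(i) If $q=q'$ and the program rejects, then $\alpha=1$ at every iteration.*

*(ii) If $q=q'$ and the program accepts, or if $q'<q\le q'+\beta$, then $\alpha=0$ at every iteration $k\ge SW$.*

*Proof.* Define the field $\varphi_z$ by $-\partial_zF=1-\theta+\varphi_z$ for a ratchet, and by $-\partial_zF=1-\theta-z+\varphi_z$ for a bit. Differentiation gives the exact formula

$$\varphi_{a_s}=\lambda^2\big(d-2+\tfrac14a_s\big)+\lambda^3b_s+\lambda^7\big(I_s-\tfrac12\big)-a_s/\kappa.\tag{6}$$

By Lemma 4, the block contributes $O(K/W)$ to $\varphi_{w_1}$. As long as $|e|\le4$, the remaining fields are

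$$
\begin{aligned}
\varphi_{\tau_1}&=\lambda\big(\tfrac32-d\big)+O(S\lambda^2),&
\varphi_{\tau_2}&=2\lambda\big(d-\tfrac32\big)+O(S\lambda^2),\\
\varphi_{b_s}&=\lambda^3\big(a_s-\tfrac12+\tfrac14b_s\big)+O(S\lambda^4),&
\varphi_{r_j}&=\lambda^4\big(J_j-\tfrac12\big)+O(S\lambda^5),\\
\varphi_{w_1}&=\lambda^4\big(b_{\rm acc}-e-\tfrac12\big)+O(\lambda^5),&
\varphi_{w_2}&=\lambda^4\big(e-b_{\rm acc}-\tfrac12\big)+O(\lambda^5),\\
\varphi_{y_s}&=\lambda^6\big(b_s+t_s-\tfrac32+\tfrac14y_s\big)+O(\lambda^7),&
\varphi_{\bar y_s}&=\lambda^6\big(b_s-t_s-\tfrac12+\tfrac14\bar y_s\big)+O(\lambda^7),\\
\varphi_{t_s}&=\lambda^5\big(r_{i(s)}-r_{i'(s)}-\tfrac12+\tfrac14t_s\big)+O(\lambda^6).
\end{aligned}\tag{7}
$$

*The case $q=q'$.* All variables are integers. By (3), a bit takes the value $\mathbf 1\{\varphi_z\ge0\}$. A ratchet with $|\varphi_z|<1$ increases by $\mathbf 1\{\varphi_z\ge0\}$, unless it is at its upper bound. Each leading bracket in (7) has absolute value at least $\frac14$, and hence determines the sign of its field.

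In particular, $d$ runs through $0,1,2,0,1,2,\dots$ for $6W$ iterations and then stays at $0$. By (6), $a_s^+=0$ whenever $d\le1$.

We claim that at iteration $3k$, for $k\le2W$, the following hold:

- the registers have their values after $k$ instructions;
- $a_s=1$ exactly for the next instruction $s$;
- all bits $b,y,\bar y$ vanish, and $e=0$.

This is true initially. Suppose it holds for some $k<2W$. The next three iterations are as follows.

1. With $d=0$, the bit $a_s$ is cleared and $b_s$ is set. The bit $t_s$ receives the outcome of the test. No register or winder variable moves.
2. With $d=1$, the bit $b_s$ is cleared, the correct branch bit is set, and the prescribed register is incremented. If $s=\mathrm{acc}$ and $w_1<W$, then $w_1$ is incremented.
3. With $d=2$, all bits $a$ and $b$ vanish. For every instruction $s'$, (6) reduces exactly to $\varphi_{a_{s'}}=\lambda^7(I_{s'}-\frac12)$. Thus $a_{s'}$ is set precisely for the correct successor. The branch bit is cleared, and $w_2$ is incremented if $e=1$.

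This proves the claim. After iteration $6W$, the pending instruction is completed and no bit $a_s$ is set again. Throughout, $e\in\{0,1\}$ and no ratchet decreases.

If the program rejects, $w_1$ stays zero. If it accepts, it executes $\mathrm{acc}$ at least $2W-S\ge W$ times. Then $w_1=W$ from iteration $6W\le SW$ onwards.

*The case $q>q'$.* Now $\gamma\le\frac12$, and we only use $b_{\rm acc}\in[0,1]$. While $|e|\le4$, both winder fields have absolute value at most $\frac14$. The increments before clipping, $\gamma\lfloor\theta+(1-\theta+\varphi_{w_i})/\gamma\rfloor$, then lie in $[\gamma,2]$.

If $|e|\le2$, this gives $|e^+|\le4$. If $2<|e|\le4$, then by (7) the larger of $w_1,w_2$ has the smaller field, so $|e^+|\le|e|$. Clipping to the common range cannot increase their difference. Hence $|e|\le4$ always, and $w_1$ reaches $W$ within $W/\gamma\le2^\beta W\le SW$ iterations and stays there. ∎

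*Proof of Theorem 1.* We show that the instance is accurate if the program rejects for all admissible caps, and stalled otherwise.

*Rejection.* Let $q=q'$, so that $\gamma=\alpha=1$. Put $Y=(1-\kappa^{-1})\mu-2/K$, and consider one half of the block, on which $\delta_i=\delta$. By (5), its rounded values before clipping are at most $\lfloor Y+\delta+2i/K\rfloor$, for $1\le i\le K/2$. Hermite's identity,

$$\sum_{i=0}^{m-1}\lfloor t+i/m\rfloor=\lfloor mt\rfloor,$$

bounds their mean by $Y+\delta+2/K$. The two halves have opposite $\delta$, so the overall mean before clipping is at most $(1-\kappa^{-1})\mu$.

Clipping from above can only lower the mean. If some component is clipped from below, the bound on the spread gives $\mu^+\le4$. Thus

$$\mu^+\le\max\{(1-\kappa^{-1})\mu,\,4\},$$

and $v_i\le8$ at all iterations $k\ge\kappa\ln\kappa$.

The timer prevents an earlier exit. It satisfies $\zeta^+=\max\{0,\zeta-\kappa-\lfloor\theta+\zeta/\kappa\rfloor\}$, whence

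$$(1-\kappa^{-1})^k\kappa^4-2\kappa^2\le\zeta^k\le(1-\kappa^{-1})^k\kappa^4 .$$

It is therefore positive for $k\le\kappa\ln\kappa$ and zero for $k>4\kappa\ln\kappa$. Whenever $\zeta^+>0$, the corresponding coordinate of $x$ moves by at least $\kappa2^{-q'}=1$, so the exit test fails.

The returned point thus has $\zeta=0$ and $v_i\le8$. All other variables have ranges of length at most $4W$. By Lemma 4,

$$\|\hat x-x^*\|\le4W\sqrt n\,2^{-q'}\le\lambda^{-15}2^{-q'}\le\kappa^\eta2^{-q'}.$$

*Acceptance.* Fix accepting caps and $q'\le q\le q'+\beta$. By (5), $\mu$ falls by at most $4$ per iteration. Hence $\mu\ge\kappa-4SW\ge\kappa/2$ up to iteration $SW$. From then on, $\alpha=0$ by Lemma 5.

Let $\bar\mu$ be the largest element of $\gamma(\mathbb Z+\frac12-\theta)$ with $\bar\mu\le\kappa(\gamma/2-3/K)$. Then $\bar\mu+\delta_i\gamma\in\gamma\mathbb Z$ for all $i$. If $\alpha=0$ and $\mu\ge\bar\mu$, the expression in (5) is strictly greater than

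$$\bar\mu-\bar\mu/\kappa-3/K+\delta_i\gamma\ \ge\ (\bar\mu+\delta_i\gamma)-\gamma/2.$$

It follows that $v_i^+\ge\bar\mu+\delta_i\gamma$, and so $\mu^+\ge\bar\mu$. Since $\bar\mu\le\kappa/2$, we conclude that $\mu\ge\bar\mu$ at every iteration.

Using $v_i^*\le1$, $\kappa\ge K$ and $\gamma\ge2^{-\beta}$, we obtain

$$\|v-v^*\|\ge\sqrt K\Big(\frac{\kappa\gamma}2-\frac{3\kappa}K-2\Big)\ge\sqrt K\,\frac{\kappa\gamma}2\Big(1-\frac{10\cdot2^\beta}K\Big).$$

Finally, $\sqrt{K/n}\ge1-n_1/K$. Multiplying by $2^{-q'}$ and using (2) gives $\|\hat x^k-x^*\|\ge(1-\eta)B_q$ for all $k$. ∎

### A.4. Proof of Theorem 3

A *network* is a directed graph without loops and with at most one arc between any two nodes. Node $i$ has a state $z_i\in\{0,\dots,R_i\}$, a bias $b_i\in\{0,1\}$ and a coefficient $D_i\in\{\delta,1-\delta\}$, where $\delta\le\frac12$ is a common power of two. An arc $j\to i$ has a sign $w_{ij}=\pm1$ and an integer threshold $0\le t_{ij}<R_j$. All nodes are updated simultaneously by

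$$z_i^+=\operatorname{clip}\Big(z_i-\lfloor D_iz_i+\tfrac12\rfloor-b_i+\sum_{j\to i}w_{ij}\mathbf 1\{z_j>t_{ij}\}\Big).\tag{8}$$

The next lemma shows that truncated products make a symmetric matrix act in one direction only.

**Lemma 6.** *Let $\Delta$ be the maximum degree of a network, counting incoming and outgoing arcs. Let $R>\max\{\delta^{-1},\max_iR_i\}$ and $M\ge2R(\Delta+1)/\eta$ be powers of two. One can construct in polynomial time a problem $(\mathcal P)$, with $\rho=1$ and $2^q=2^{q'}=4M^2$, such that for a narrow accumulator with truncation:*

*(i) $x=\ell+2^{-q}z$ identifies all representable feasible points with the states of the network, and (1) with (8);*

*(ii) $x^*=\ell$, $L<1$ and $\sigma\ge\min_iD_i-\eta\delta/2$;*

*(iii) $\Omega^2\le4^{-q}\sum_i(\deg i+1)^2$.*

*Proof.* Work in units of $2^{-q}$. Greedily choose colors $\chi_i\in\{0,\dots,\Delta\}$ that differ on adjacent nodes, and set

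$$\ell_i=M+2R\chi_i+\frac1{2\delta},\qquad u_i=\ell_i+R_i.$$

These intervals lie in $(M,2M)$ and are disjoint for adjacent nodes. Put $Q_{ii}=D_i$. Since $D_i\ell_i\in\mathbb Z+\frac12$, the term $\lfloor Q_{ii}x_i\rfloor$ equals $\lfloor D_iz_i+\frac12\rfloor$ plus a constant.

For each arc $j\to i$, choose a multiple $\omega$ of $2^{-q}$ with

$$\frac1{\ell_j+t_{ij}+1}<\omega<\frac1{\ell_j+t_{ij}}.$$

This interval is longer than $2^{-q}$, so $\omega$ exists. Put $Q_{ij}=Q_{ji}=-w_{ij}\omega$. All remaining entries are zero.

For an integer $x\in(M,2M)$, we have $\omega x\in(\frac12,2)$ and $\omega x\ne1$. Therefore

$$\lfloor Q_{ij}x\rfloor=\text{constant}-w_{ij}\mathbf 1\{x>\ell_j+t_{ij}\}.$$

For $x=x_j$, this is the desired arc. For $x=x_i$, it is constant, because the two ranges are disjoint. Choosing $c$ to cancel the constants and add the biases proves (i).

Each truncation lowers a product by less than one unit, which gives (iii). It also gives $\nabla_if(\ell)\ge\hat g_i(\ell)=b_i\ge0$. The off-diagonal part of $Q$ has norm at most $\Delta/M<\eta\delta/2$. These two facts prove (ii). ∎

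We use two kinds of node. A *gate* has $D_i=1-\delta$ and $\delta R_i<\frac12$, so the first two terms of (8) cancel. A *counter* has $D_i=\delta$ and $\delta R_i<\frac12$, so the second term vanishes.

Gates of range one compute copies, threshold tests, OR, AND, and $z\wedge\neg z'$. Each returns zero when all its inputs are zero. Given a node *live* equal to one, they also compute $\neg z$ as $\mathit{live}\wedge\neg z$. Unless stated otherwise, arcs have sign $+1$ and threshold zero.

*Proof of Theorem 3(i).* Fix a polynomial-space Turing machine deciding a PSPACE-complete language, and an input word. Define a map $\Phi$ on bit strings consisting of a bit *live*, a binary timer, and a configuration. The period of the timer exceeds the number of configurations.

If *live* is zero or the configuration is rejecting, $\Phi$ returns the zero string. Otherwise, it increments the timer and advances the configuration, leaving accepting and malformed configurations unchanged. When the timer wraps around, it restores the initial configuration instead. If the word is rejected, every orbit of $\Phi$ reaches zero. If it is accepted, the properly initialized orbit remains live forever.

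Compute $\Phi$ by a polynomial-size circuit of the gates above, taking the AND of each output with *live*. Using copies, arrange it in $H\ge3$ layers with fan-in and fan-out at most two. Identify the output layer with the input layer. This gives a network, with $n_0$ nodes say, whose input layer at iteration $k+H$ is $\Phi$ of its value at iteration $k$.

Attach to *live* a binary tree of copies with $n_0m$ leaves. Add $n_0$ output gates of range $m$ and bias zero, each summing $m$ leaves of its own. Apply Lemma 6.

If the word is rejected, the input layer eventually stays at zero from every initial state. So does the rest of the network, and $E=0$.

If the word is accepted, initialize each layer with its value in the evaluation of $\Phi$ on the initial string. Then *live* stays at one and all output gates reach $m$, so $E\ge m\sqrt{n_0}\,2^{-q}$. Every other node has degree at most five. Hence

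$$\Omega^2\le4^{-q}n_0\big((m+1)^2+36(2m+1)\big),\qquad\kappa\le(1-2\delta)^{-1}.$$

Choose $m$ large and then $\delta<1/(2m)$ small, both depending only on $\eta$. This gives $\kappa\le1+\eta$ and $E\ge(1-\eta)\kappa\Omega$. Also $\Omega>0$, by Lemma 1. Since $\Delta$, $R$ and $M$ are constants, so is the word length. ∎

*Proof of Theorem 3(ii).* Take $\mathcal M$, $N$ and $S_0$ from A.1, and let $S=N+S_0+2$. Add a watchdog counter, and restrict all counters to $\{0,\dots,S\}$. A fixed supervisory program cycles through three modes.

1. It decrements all counters until all are zero.
2. It increments the first counter until that counter is at least $N$.
3. It runs $\mathcal M$ from its initial state, idling after acceptance, and increments the watchdog at each step. When the watchdog reaches $S$, it returns to the first mode.

Unused codes of the control state lead to the first mode. If $\mathcal M$ reaches its rejecting state, the program issues the command *kill*. Each mode ends from any configuration. Thus, for a rejected word, *kill* is eventually issued from every configuration. For an accepted word, it is never issued after a start in the first mode.

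Store the counters and the bits of the control state in counter nodes, taking $\delta<1/(2S)$. Give each bias one and three incoming arcs, so that

$$z^+=\operatorname{clip}(z-1+\mathit{live}+\mathit{up}-\mathit{down}).$$

The node *live* is a counter of range one with $\mathit{live}^+=\operatorname{clip}(\mathit{live}-\mathit{kill})$. A fixed acyclic circuit of gates computes the commands from threshold tests on the stored values. Only its thresholds depend on $N$ and $S$. Each node *up*, *down* or *kill* is the AND of a circuit output with a pulse $\pi$.

To generate the pulses, let $H\ge4$ exceed the depth of this circuit by at least two. Add gates

$$p_1^+=\operatorname{clip}\Big(\mathit{live}-\sum_{i=3}^Hp_i\Big),\qquad p_{i+1}^+=p_i\ \ (1\le i<H),\qquad\pi^+=\operatorname{clip}(p_1-p_2-p_3).$$

After an initial transient, no two iterations with $p_1=1$ differ by a number in $\{3,\dots,H\}$. If *live* stays at one, there are infinitely many such iterations. They form clusters within three consecutive iterations, and $\pi$ marks the start of each cluster. Pulses therefore recur more than $H$ iterations apart. The circuit settles between them, so eventually each pulse executes exactly one step of the supervisory program.

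Finally, attach to *live* a binary tree of copies with $m$ leaves. All leaves feed one output node with $D=\delta$, bias one and range $m/\delta$. Apply Lemma 6.

If the word is rejected, *live* becomes zero from every initial state and remains zero. The pulses stop, the stored values fall to zero, and then all gates vanish. The output node falls to zero because of its bias. Hence $E=0$.

If the word is accepted, start in the first mode with *live* and the tree at one, the circuit settled, and the pulse and command nodes at zero. Then *live* stays at one, and the value $(m-1)/\delta$ of the output node is stationary. Therefore

$$E\ge\frac{m-1}\delta\,2^{-q},\qquad\kappa\le\frac1{\delta(1-\eta/2)},\qquad\Omega^2\le4^{-q}\big((m+1)^2+O(m)\big),$$

where the last constant depends only on $\mathcal M$. A sufficiently large constant $m$ gives $E\ge(1-\eta)\kappa\Omega$, and again $\Omega>0$ by Lemma 1. The dimension is constant, and all numbers can be chosen with $O(\log S)$ bits. ∎

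## References

Baier, C., Funke, F., Jantsch, S., Karimov, T., Lefaucheux, E., Ouaknine, J., Pouly, A., Purser, D., Whiteland, M.A., 2020. Reachability in dynamical systems with rounding. arXiv:2009.13353.

Cook, W., Hartmann, M., Kannan, R., McDiarmid, C., 1992. On integer points in polyhedra. *Combinatorica* 12.

Fischer, P.C., Meyer, A.R., Rosenberg, A.L., 1968. Counter machines and counter languages. *Mathematical Systems Theory* 2.

Garey, M.R., Johnson, D.S., Stockmeyer, L., 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.

Goles-Chacc, E., Fogelman-Soulié, F., Pellegrin, D., 1985. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics* 12.

Hartmann, M., 1989. *Cutting planes and the complexity of the integer hull*. Ph.D. thesis, Cornell University.

Jerez, J.L., Goulart, P.J., Richter, S., Constantinides, G.A., Kerrigan, E.C., Morari, M., 2014. Embedded online optimization for model predictive control at megahertz rates. *IEEE Transactions on Automatic Control* 59.

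Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G., 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20.

Krupa, P., Inverso, O., Tribastone, M., Bemporad, A., 2023. Certification of the proximal gradient method under fixed-point arithmetic for box-constrained QP problems. arXiv preprint.

Minsky, M.L., 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Orponen, P., 1996. The computational power of discrete Hopfield nets with hidden units. *Neural Computation* 8.

Patrinos, P., Guiggiani, A., Bemporad, A., 2015. A dual gradient-projection algorithm for model predictive control in fixed-point arithmetic. *Automatica* 55.

Ranjan, V., Stellato, B., 2024. Verification of first-order methods for parametric quadratic optimization. arXiv:2403.03331.

Simić, S., Bemporad, A., Inverso, O., Tribastone, M., 2022. Tight error analysis in fixed-point arithmetic. *Formal Aspects of Computing* 34.
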